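\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\sens}{\operatorname{sens}}
\newcommand{\Id}{\operatorname{Id}}

\title{A Short Proof of the Error Bound for\\ Banded Square Root Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The banded square root (BSR) factorization of Kalinin and Lampert is an explicit way to correlate the noise in differentially private model training. Its main guarantee bounds the approximation error for stochastic gradient descent with momentum, weight decay and repeated participation. The existing proof uses a Catalan identity, estimates for binomial coefficients and a stability criterion for polynomials, and it leaves a constant that depends on the bandwidth in an unspecified way. In this work, we give a self-contained proof of about one page that needs none of these tools. It rests on the expansion $(h+t)^2/h=h+2t+t^2/h$ and on the fact that an average is at most its largest term. The resulting bound is stronger than the original one and explicit in all parameters. As a consequence, BSR with a suitable bandwidth attains the optimal error rate for multi-epoch training.
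\end{abstract}

\section{Introduction}

We study the \emph{approximation error of the banded square root (BSR) factorization}. It is an instance of the \emph{matrix factorization mechanism} \citep{li2015,denisov2022}, which makes stochastic gradient descent (SGD) differentially private by adding noise that is correlated across steps. The correlation is described by a factorization $A=BC$ of a \emph{workload matrix}. When every data item is used once, the matrix square root is a good choice of $C$ \citep{fichtenberger2023,henzinger2024}. When items are used repeatedly, it helps to make $C$ banded \citep{choquette2023}.

\citet{kalinin2024} combined the two ideas by keeping only $p$ diagonals of the square root. Their main theorem on this factorization (Theorem~6 in their paper) concerns $n$ steps of SGD with weight decay parameter $\alpha$ and momentum $\beta$, in which each item participates at most $k$ times, at least $b$ steps apart. For $p\le b$, it bounds the expected approximation error by
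\begin{equation}\label{eq:KL}
O_\beta\Big(\sqrt{\tfrac{nk\log p}{p}}\Big)+O_{\beta,p}(\sqrt k)\quad\text{for $\alpha=1$,}
\qquad\qquad
O_{\alpha,\beta,p}(\sqrt k)\quad\text{for $\alpha<1$.}
\end{equation}
The difficulty lies in the factor $B$, which involves the inverse of the truncated square root. Kalinin and Lampert show that the entries of $B$ converge by locating the roots of a polynomial of degree $p-1$. The speed of convergence is not quantified, so the constants depend on $p$. \citet{kalinin2025} point out that this prevents a comparison of BSR with the optimal rate. They obtain explicit bounds for a different factorization, in which the \emph{inverse} square root is banded, and \citet{kalinin2026} extend that construction to other fractional powers. We know of no proof of \eqref{eq:KL} besides the original one.

Our starting point is that convergence is not needed. Once momentum and weight decay are factored out, every entry in the first column of $B$ is an average of the $p$ entries before it. It therefore suffices to bound $p$ consecutive entries. Our main contributions are:
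\begin{enumerate}
\item We give \textbf{a short, self-contained proof of \eqref{eq:KL}} for the full range of parameters (Theorem~\ref{thm:main}). Beyond basic linear algebra, it uses only the signs of the coefficients of $(1-x)^{\pm1/2}$.
\item The proof yields \textbf{explicit constants}. The term $O_{\beta,p}(\sqrt k)$ becomes $O_\beta(\sqrt k\log p)$, and the bound for $\alpha<1$ no longer depends on $p$.
\item From the same lemmas we recover the \textbf{single-participation bounds} of Kalinin and Lampert (Theorem~\ref{thm:single}), and we deduce that \textbf{BSR attains the optimal multi-epoch rate} if its bandwidth may exceed $b$ by a logarithmic factor (Corollary~\ref{cor:wide}).
\end{enumerate}

\section{Background}

We use the setting of \citet{kalinin2024}. Throughout, $0\le\beta<\alpha\le1$, and logarithms are natural. Up to the learning rate and a sign, SGD maps the stacked update vectors $X\in\R^{n\times d}$ to the iterates $A_{\alpha,\beta}X$. Here $A_{\alpha,\beta}\in\R^{n\times n}$ is the lower triangular Toeplitz matrix whose first column has the entries $\sum_{i=0}^j\alpha^i\beta^{j-i}$ for $j=0,\dots,n-1$.

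Under \emph{$b$-min-separated participation} \citep{choquette2023}, a data item affects the steps in a set $\pi\subseteq\{1,\dots,n\}$ of at most $k$ indices, any two of which differ by at least $b$. With the clipping norm scaled to $1$, the item changes $X$ by a matrix $\Delta$ whose rows satisfy $\|\Delta_i\|\le1$ for $i\in\pi$ and vanish otherwise. The \emph{sensitivity} of a matrix $C$ is given by
\begin{equation}\label{eq:sens}
\sens_{k,b}^2(C)=\max_{\pi,\Delta}\|C\Delta\|_F^2
=\max_{\pi,\Delta}\sum_{i,j\in\pi}(C^\top C)_{[i,j]}\langle\Delta_i,\Delta_j\rangle .
\end{equation}

\begin{definition}
The \textbf{expected approximation error} of a factorization $A=BC$ is
\[
\Ecal(B,C)=\frac{1}{\sqrt n}\,\sens_{k,b}(C)\,\|B\|_F .
\]
\end{definition}

\begin{definition}[\citealp{kalinin2024}]
Let $C_{\alpha,\beta}$ be the unique lower triangular square root of $A_{\alpha,\beta}$ with positive diagonal. For $p\in\{1,\dots,n\}$, let $C^{|p|}_{\alpha,\beta}$ agree with $C_{\alpha,\beta}$ at the positions $(i,j)$ with $i-j<p$ and be zero elsewhere. The \textbf{BSR factorization of bandwidth $p$} consists of this matrix and $B^{|p|}_{\alpha,\beta}=A_{\alpha,\beta}(C^{|p|}_{\alpha,\beta})^{-1}$.
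\end{definition}

\section{Banded Square Root Factorization}

We first express the matrices through power series and then state the error bounds. Complete proofs of all statements are in Appendix~\ref{sec:proofs}.

\subsection{Power Series for SGD with Momentum and Weight Decay}\label{sec:series}

Let $N\in\R^{n\times n}$ have ones on the first subdiagonal and zeros elsewhere, so that $N^n=0$. For a formal power series $m(z)$ we write $m_j$ for the coefficient of $z^j$. Then $m(N)$ is the lower triangular Toeplitz matrix with first column $(m_0,\dots,m_{n-1})$, and products of series correspond to products of matrices. This correspondence is standard in the area, see for example \citet{dvijotham2024}. In particular, $A_{\alpha,\beta}=(\Id-\alpha N)^{-1}(\Id-\beta N)^{-1}$.

Set $\gamma=\beta/\alpha\in[0,1)$ and define three series with constant term $1$:
\begin{equation}\label{eq:series}
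c(z)=(1-z)^{-1/2}(1-\gamma z)^{-1/2},\qquad
h(z)=\sum_{j=0}^{p-1}c_jz^j,\qquad
u(z)=\frac{1}{(1-z)h(z)} .
\end{equation}
The matrix $c(\alpha N)$ has unit diagonal and its square is $A_{\alpha,\beta}$. Hence
\begin{equation}\label{eq:matrices}
C_{\alpha,\beta}=c(\alpha N),\qquad
C^{|p|}_{\alpha,\beta}=h(\alpha N),\qquad
B^{|p|}_{\alpha,\beta}=(\Id-\beta N)^{-1}u(\alpha N).
\end{equation}
Multiplying out the two binomial series in $c(\alpha z)$ gives the closed form for $C_{\alpha,\beta}$ of \citet[Theorem~1]{kalinin2024}. Our upper bounds do not need it.

\subsection{Approximation Quality -- Single Participation}

For $k=1$ no banding is required. The following statement contains Theorem~3 of \citet{kalinin2024}, whose upper bounds have the larger prefactor $(\alpha-\beta)^{-2}$ and whose logarithmic lower bound is $(\log(n+1)-1)/4$.

\begin{theorem}[Square root factorization with single participation]\label{thm:single}
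Let $k=1$. For $\alpha<1$,
\[
1\le\Ecal(C_{\alpha,\beta},C_{\alpha,\beta})\le\frac{1}{\alpha(\alpha-\beta)}\log\frac1{1-\alpha^2},
\]
and for $\alpha=1$,
\[
\max\Big\{1,\frac{\log(n+1)+3}{4}\Big\}\le\Ecal(C_{1,\beta},C_{1,\beta})\le\frac{1+\log n}{1-\beta}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
The coefficients $c_j$ are non-negative and non-increasing. So $(j+1)c_j^2$ is at most the $j$-th coefficient of $c^2$, which is a geometric sum. Summing over $j$ gives the upper bounds. The logarithmic lower bound follows by comparison with $\beta=0$. See Appendix~\ref{sec:proof_single}.
\end{proof}

\subsection{Approximation Quality -- Repeated Participation}

We now state the main theorem in explicit form.

\begin{theorem}[Approximation error of BSR]\label{thm:main}
Let $1\le p\le b\le n$ and $1\le k\le n/b$, and write $L=1+\log p$. Then
\[
\Ecal(B^{|p|}_{\alpha,\beta},C^{|p|}_{\alpha,\beta})\le
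\begin{dcases}
\frac{1}{(1-\beta)^2}\Big(2\sqrt{\frac{nkL}{p}}+\sqrt k\,L\Big)&\text{for $\alpha=1$,}\\
\frac{\sqrt k}{(1-\beta)(1-\alpha^2)}&\text{for $\alpha<1$.}
\end{dcases}
\]
\end{theorem}

Since $L\le3\log p$ for $p\ge2$, this implies \eqref{eq:KL}.\footnote{For $p=1$, the factor $\log p$ in \eqref{eq:KL} has to be read as $1+\log p$. In that case $C^{|1|}_{1,0}=\Id$, and the error equals $\sqrt{k(n+1)/2}$.}

\begin{proof}[Proof sketch]
The main task is to bound the coefficients of $u$. Split $c=h+t$ into its head and its tail. Then $u/(1-\gamma z)=c^2/h=h+2t+t^2/h$, and the last term starts at $z^{2p}$. This gives $u_j\le2c_p$ for $p\le j<2p$. Every later $u_j$ is an average of its $p$ predecessors, so the same bound holds for all $j\ge p$. See Appendices~\ref{sec:lemmas} and~\ref{sec:proof_main}.
\end{proof}

The assumption $p\le b$ enters only through the sensitivity. An inequality of \citet[Lemma~1]{kalinin2026} lets us remove it.

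\begin{corollary}[Arbitrary bandwidth]\label{cor:wide}
Let $\alpha=1$, $1\le k\le n/b$, $1\le p\le n$ and $L=1+\log p$. Then
\[
\Ecal(B^{|p|}_{1,\beta},C^{|p|}_{1,\beta})\le\frac{\sqrt k}{(1-\beta)^2}\sqrt{\Big(L+\frac{4p}{b}\Big)\Big(L+\frac{4n}{p}\Big)} .
\]
If $n=kb$ and $p=\min\{n,b\ell\}$ with $\ell=\lceil1+\log n\rceil$, the error is at most $5(\sqrt k\,\ell+k)/(1-\beta)^2$.
\end{corollary}

\begin{proof}[Proof sketch]
Overlaps between columns add the term $4p/b$ to the sensitivity estimate. The bound on $B^{|p|}_{1,\beta}$ is unchanged. See Appendix~\ref{sec:proof_wide}.
\end{proof}

\paragraph{Discussion.}
The whole proof of Theorem~\ref{thm:main} consists of \eqref{eq:matrices}, Lemmas~\ref{lem:c} and~\ref{lem:u}, and Appendix~\ref{sec:proof_main}. Table~\ref{tab:compare} compares it with the original proof.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs of \eqref{eq:KL}.}\label{tab:compare}
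\medskip
\begin{tabular}{p{0.2\linewidth}p{0.41\linewidth}p{0.28\linewidth}}
\toprule
Step & \citet{kalinin2024} & This work\\
\midrule
$c_j$ is non-increasing & convolution identity for Catalan numbers & signs in the series $\sqrt{1-x}$\\[2pt]
upper bound on $c_j$ & bounds on central binomial coefficients, then a termwise estimate of a convolution & one coefficient of $c^2$\\[2pt]
lower bound on $c_j$ & bounds on central binomial coefficients & not needed\\[2pt]
entries of $B$ & ansatz for an inhomogeneous recurrence, characteristic polynomial, Schur-type stability criterion & expansion of $(h+t)^2/h$, then averaging\\[2pt]
sensitivity & band structure & the same\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients are taken from earlier work. The original proof already observes, by induction, that the entries of $B^{|p|}_{\alpha,\beta}$ with $p\le i-j<2p$ are twice those of $C_{\alpha,\beta}$, but it does not use this to control later entries. Multiplying a polynomial with decreasing coefficients by $1-z$ is the classical device behind the Enestr\"om--Kakeya theorem. The resulting recurrence for $u$ is the renewal equation \citep[Chapter~XIII]{feller1968}. In the theory of triangular Toeplitz matrices, $u$ is called the \emph{fundamental matrix} \citep{vecchio2003}, and both the recurrence and the bound $0\le u_j\le1$ can be found in \citet{ford2014}. The sensitivity argument for banded matrices is that of \citet{choquette2023}. What we add is to start the averaging from the window $p\le j<2p$, where the values are already $O_\gamma(p^{-1/2})$, together with the short derivation of the bounds on $c_j$.

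For $\alpha=1$ and $k=\lceil n/b\rceil$, every factorization has error $\Omega(\sqrt k\log n+k)$; see \citet[Theorem~3]{kalinin2025}, and \citet{kalinin2026} for the statement with $\beta=0$. This rate was known to be attained by banding the inverse square root. Corollary~\ref{cor:wide} shows that, for $n=kb$ and fixed $\beta$, BSR attains it too. None of our proofs uses the lower bound.

\section{Conclusion and Discussion}

We gave an elementary proof of the error bound for BSR, in which a bound on one window of coefficients replaces the asymptotic analysis of a recurrence. The proof makes the role of the bandwidth explicit. It also answers the question of \citet{kalinin2024} whether BSR is asymptotically optimal without weight decay: for $n=kb$ it is, if bandwidths above $b$ are allowed.

We did not optimize the constants, and unlike the original argument, ours does not identify the limit of the entries of $B$. It also relies on the Toeplitz structure, so it does not cover varying learning rates.

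\appendix

\section{Complete Proofs}\label{sec:proofs}

\subsection{Useful Lemmas}\label{sec:lemmas}

The series $c$, $h$ and $u$ are those of \eqref{eq:series}. All identities between series are formal.

\begin{lemma}\label{lem:c}
We have $1=c_0\ge c_1\ge\dots\ge0$, and $c_j^2\le\dfrac{1}{(1-\gamma)(j+1)}$ for all $j\ge0$.
\end{lemma}

\begin{proof}
The series $(1-x)^{-1/2}$ has positive coefficients, so $c_j\ge0$. Next,
\[
(1-z)c(z)=\sqrt{\frac{1-z}{1-\gamma z}}=\sqrt{1-q(z)}
\qquad\text{for}\qquad q(z)=\frac{(1-\gamma)z}{1-\gamma z}.
\]
The series $q$ has non-negative coefficients and $q_0=0$, and every non-constant coefficient of $\sqrt{1-x}$ is negative. Hence $c_j-c_{j-1}\le0$ for $j\ge1$. By this monotonicity and $c^2=\frac{1}{(1-z)(1-\gamma z)}$,
\[
(j+1)c_j^2\le\sum_{i=0}^jc_ic_{j-i}=1+\gamma+\dots+\gamma^j\le\frac1{1-\gamma}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:u}
We have $0\le u_j\le1$ for all $j$. Moreover, $u_j\le c_j$ for $j<p$, and $u_j\le2c_p$ for $j\ge p$.
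\end{lemma}

\begin{proof}
Write $(1-z)h(z)=1-\sum_{i=1}^pf_iz^i$, where $f_i=h_{i-1}-h_i$ and $h_p=0$. The $f_i$ are non-negative by Lemma~\ref{lem:c}, and they sum to $h_0=1$. With $u_0=1$ and $u_j=0$ for $j<0$, the definition of $u$ gives
\begin{equation}\label{eq:average}
u_j=\sum_{i=1}^pf_i\,u_{j-i}\qquad\text{for $j\ge1$.}
\end{equation}
So each of these terms is an average of its $p$ predecessors, and $0\le u_j\le1$ follows by induction.

Now let $t=c-h=\sum_{j\ge p}c_jz^j$. Then
\[
\frac{u}{1-\gamma z}=\frac{c^2}{h}=h+2t+\frac{t^2}{h}.
\]
The coefficient of $z^j$ on the left is $u_j+\gamma u_{j-1}+\dots+\gamma^ju_0\ge u_j$. On the right, $t^2/h$ has no terms of degree below $2p$. Therefore $u_j\le c_j$ for $j<p$, and $u_j\le2c_j\le2c_p$ for $p\le j<2p$. By \eqref{eq:average}, the bound $2c_p$ passes from these $p$ consecutive terms to all later ones.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:single}}\label{sec:proof_single}

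\begin{proof}
For $k=1$, the sensitivity \eqref{eq:sens} is the largest column norm. For a lower triangular Toeplitz matrix, this is the norm of the first column. By \eqref{eq:matrices}, the error therefore equals $\sqrt{PQ}$, where
\[
P=\sum_{j<n}\alpha^{2j}c_j^2,\qquad Q=\sum_{j<n}\Big(1-\frac jn\Big)\alpha^{2j}c_j^2,
\qquad\text{and}\qquad 1\le Q\le\sqrt{PQ}\le P .
\]
Lemma~\ref{lem:c} gives $P\le\frac{\alpha}{\alpha-\beta}\sum_{j<n}\frac{\alpha^{2j}}{j+1}$. The sum is at most $\alpha^{-2}\log\frac1{1-\alpha^2}$ for $\alpha<1$, and at most $1+\log n$ for $\alpha=1$. This proves the upper bounds.

Let $r_j$ be the coefficients of $(1-z)^{-1/2}$, so that $c_j\ge r_j$, $r_1=\frac12$ and $r_{j+1}/r_j=\frac{2j+1}{2j+2}$. The sequence $4jr_j^2$ equals $1$ at $j=1$, and its successive ratios are $\frac{(2j+1)^2}{4j(j+1)}>1$. Hence $c_j^2\ge\frac1{4j}$ for $j\ge1$, and for $\alpha=1$,
\[
Q\ge1+\frac14\sum_{j=1}^n\Big(\frac1j-\frac1n\Big)\ge\frac{\log(n+1)+3}{4}.\qedhere
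\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof_main}

\begin{proof}
In a lower triangular Toeplitz matrix, the first column has the largest norm. Since $p\le b$, the columns of $C^{|p|}_{\alpha,\beta}$ indexed by a $b$-separated set have disjoint supports, so only the at most $k$ diagonal terms remain in \eqref{eq:sens}. Also, $(\Id-\beta N)^{-1}=\sum_{m\ge0}\beta^mN^m$ has operator norm at most $1/(1-\beta)$. Thus \eqref{eq:matrices} gives
\begin{equation}\label{eq:two_sums}
\sens^2_{k,b}(C^{|p|}_{\alpha,\beta})\le k\sum_{j<p}\alpha^{2j}c_j^2,
\qquad
\frac1n\|B^{|p|}_{\alpha,\beta}\|_F^2\le\frac1{(1-\beta)^2}\sum_{j<n}\alpha^{2j}u_j^2 .
\end{equation}
The squared error is the product of the two left-hand sides.

\medskip\noindent\textbf{Case 1) $\alpha<1$.}
Since $c_j,u_j\in[0,1]$, both sums in \eqref{eq:two_sums} are at most $1/(1-\alpha^2)$, which gives the claim.

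\medskip\noindent\textbf{Case 2) $\alpha=1$.}
Here $\gamma=\beta$. Lemmas~\ref{lem:c} and~\ref{lem:u}, together with $\sum_{j<p}\frac1{j+1}\le L$, give
\begin{equation}\label{eq:sum_bounds}
\sum_{j<p}c_j^2\le\frac{L}{1-\beta},
\qquad
\sum_{j<n}u_j^2\le\sum_{j<p}c_j^2+4nc_p^2\le\frac{L+4n/p}{1-\beta}.
\end{equation}
So the squared error is at most $(kL^2+4nkL/p)/(1-\beta)^4$, and the claim follows from $\sqrt{x+y}\le\sqrt x+\sqrt y$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:wide}}\label{sec:proof_wide}

\begin{proof}
For completeness, we first prove the sensitivity inequality of \citet[Lemma~1]{kalinin2026} in the case we need. Let $C=h(N)$ and $\rho_s=\sum_{i\ge0}h_ih_{i+s}$ for $s\ge0$. Then $0\le(C^\top C)_{[i,j]}\le\rho_{|i-j|}$. By Lemma~\ref{lem:c}, $\rho_s$ is non-increasing in $s$, so $b\rho_{mb}\le\rho_{(m-1)b+1}+\dots+\rho_{mb}$ for $m\ge1$. In a $b$-separated set, the $m$-th element on either side of a given element is at distance at least $mb$ from it. Therefore \eqref{eq:sens} gives
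\[
\sens^2_{k,b}(C)\le k\Big(\rho_0+2\sum_{m\ge1}\rho_{mb}\Big)
\le k\Big(\rho_0+\frac2b\sum_{s\ge1}\rho_s\Big)
\le k\Big(\rho_0+\frac{h(1)^2}{b}\Big),
\]
where the last step uses $h(1)^2=\rho_0+2\sum_{s\ge1}\rho_s$.

By Lemma~\ref{lem:c} and $\sum_{j=1}^pj^{-1/2}\le2\sqrt p$, we have $\rho_0\le L/(1-\beta)$ and $h(1)^2\le4p/(1-\beta)$. The bound on $\|B^{|p|}_{1,\beta}\|_F$ from \eqref{eq:two_sums} and \eqref{eq:sum_bounds} did not use $p\le b$. Multiplying the two estimates proves the first claim.

For the second claim, note that $L\le\ell$, $p/b\le\ell$ and $n/p=\max\{1,k/\ell\}\le1+k/\ell$. Hence
\[
k\Big(L+\frac{4p}b\Big)\Big(L+\frac{4n}p\Big)\le5k\ell\Big(5\ell+\frac{4k}{\ell}\Big)\le25\big(\sqrt k\,\ell+k\big)^2.\qedhere
\]
\end{proof}

\end{document}
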